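# Arbitrary nowhere dense switching sets in multiobjective and time-optimal control of a bilinear system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one bilinear system of large dimension, with a fixed initial state and a scalar control in $[-1,1]$. Let $K\subset[0,1]$ be any closed nowhere dense set containing $0$ and $1$. We construct a free end-time problem for this system, with two linear objectives and linear end constraints, whose Pareto optimal end-times form the set $K\setminus\{0\}$. We also construct a state which is reached by exactly one control. Inside $(0,1)$ this control fails to be real analytic exactly on $K$, and it is essentially discontinuous at every accumulation point of $K$. Thus the exceptional set in Sussmann's regularity theorem for analytic systems is subject to no further restriction, and Agrachev's question on countably many switchings has a negative answer. The same irregularity occurs for shortest paths in free Carnot groups of rank two and large step with the maximum norm.

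**Keywords:** multiobjective optimal control, free end-time, time-optimal control, regularity of optimal controls, real analytic system, algebraic differential equation.

## 1 Introduction

Necessary conditions in optimal control serve to describe the optimal processes. This paper concerns the limits of any such description. Given a preference $\prec$ in $\mathbb R^m$, consider the free end-time problem

$$\text{(P)}\qquad \text{Minimize } g(T,x(T))$$

over $T>0$ and arcs $x\in W^{1,1}([0,T],\mathbb R^n)$ such that

$$\dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad x(0)=x^\circ,\qquad (T,x(T))\in C .$$

A feasible process is a solution if no feasible process has a preferred value of $g$. It is a Pareto solution if it is a solution for the preference in which $\xi\prec\xi'$ means that $\xi\ne\xi'$ and $\xi_i\le\xi'_i$ for all $i$.

Necessary conditions for multiobjective problems on a fixed interval are due to Zhu [17] and to Bellaassali and Jourani [5]. Kien, Wong and Yao [11] treated free end-times, extending the scalar theory in Vinter's book [16]. They conclude with an example in which the conditions lead to an interval of end-times and to arcs with one corner. One would like to know how much of this structure is present in general, at least for very regular data. What can the set of optimal end-times be, and on what set can the optimal velocity be irregular?

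The classical setting for the second question is the system

$$\dot x=f_0(x)+uf_1(x),\qquad |u|\le 1. \tag{1}$$

Sussmann [15] showed that every measurable control is time-optimal for some pair of $C^\infty$ vector fields. For real analytic fields he proved that two points which can be joined at all can be joined by a control that is analytic on an open dense set of times. He left open how much more is true.

Fuller's example [10] has infinitely many switchings, and Kupka [13] showed that this behaviour is stable in high dimension. In the other direction, Agrachev [1] excluded Cantor sets of switchings for bang-bang extremals of bracket generating systems. Boarotto and Sigalotti [6] proved that, for generic smooth fields, time-optimal controls are smooth outside a countable set. In his list of open problems [2, Problem I], Agrachev asks the following. If $f_0,f_1$ are analytic and two points are joined by a time-optimal trajectory, can they be joined by one with at most countably many switchings? To our knowledge, it was not even known whether the exceptional set can be chosen of measure zero.

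We show that the exceptional set can be any closed nowhere dense set. The system used is the bilinear system of iterated integrals of $(1,u)$ up to a fixed, sufficiently large order. For every closed nowhere dense $K$ with $\{0,1\}\subset K\subset[0,1]$, Theorem 4.1 provides:

- a problem (P) with two linear objectives whose Pareto optimal end-times form $K\setminus\{0\}$, and in which every Pareto optimal control fails to be analytic exactly on $K\cap(0,T)$;
- a state reached by only one control, which fails to be analytic exactly on $K\cap(0,1)$;
- a linear terminal cost, without terminal constraints, for which that control is the only minimizer.

These controls are essentially discontinuous at the accumulation points of $K$ interior to their intervals. Taking a Cantor set of positive measure answers both the countability question and the measure question in the negative. We do not estimate the dimension of the system, and the controls obtained are not bang-bang.

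The proof constructs an algebraic differential equation of bounded order and degree, with a family of bump solutions supported on each gap of $K$. A polynomial reward is positive on these bumps and nowhere else along solutions that vanish at both ends. Several ingredients have precedents.

- Imposing a constraint through the integral of a square is standard; compare [15].
- Gluing flat solutions is the idea of Rubel's universal equation [14].
- Producing sparse spikes by Diophantine approximation, and storing infinitely many data in a few frequencies, goes back to [4], Boshernitzan [7], and Bournez and Pouly [8].
- Our use of auxiliary functions to recover unknown constants is modelled on the differential primitive element theorem [12].

The additional difficulty here is that all solutions of the equation must be controlled, including singular and branching ones, with only one input available.

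Section 2 collects definitions and a coding lemma. Section 3 constructs the differential equation. Section 4 contains the main theorem, its corollaries and an example.

## 2 Preliminaries and auxiliary results

We write $J^mv=(v,v',\dots,v^{(m)})$, and $\|s\|$ denotes the distance from $s\in\mathbb R$ to the nearest integer. A *control* is a measurable function $u:[0,T]\to[-1,1]$ with $T>0$. Controls which agree almost everywhere are identified, and the pair $(T,u)$ is called a *process*. If $K$ is closed and $\{0,1\}\subset K\subset[0,1]$, the components of $[0,1]\setminus K$ are the *gaps* of $K$.

As in [11, 16], the essential value of $u$ at $t$ is the interval

$$\operatorname*{ess}_{\tau\to t}u(\tau)=\Big[\lim_{\delta\downarrow0}\operatorname*{ess\,inf}_{|\tau-t|<\delta}u(\tau),\ \lim_{\delta\downarrow0}\operatorname*{ess\,sup}_{|\tau-t|<\delta}u(\tau)\Big].$$

**Definition 2.1** *The switching set $\operatorname{Sw}(u)$ consists of the times $t\in(0,T)$ which have no neighborhood on which $u$ agrees a.e. with a real analytic function. A control $u$ on $[0,T]$ is of type $K$ if*

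(a) $\operatorname{Sw}(u)=K\cap(0,T)$;

(b) *the essential value of $u$ has length at least $1$ at every accumulation point of $K$ in $(0,T)$.*

The next result is used only for the converse part of Corollary 4.2.

**Theorem 2.2** (Sussmann [15]) *Let $f_0,f_1$ be real analytic vector fields. If a control steers (1) from one point to another, then so does some control which is real analytic on an open dense subset of its interval of definition.*

We now define our system. Its coordinates $x_\sigma$ are indexed by the words $\sigma$ of length $|\sigma|\le\ell$ in the letters $0,1$, including the empty word. The equations are

$$(\Sigma_\ell)\qquad \dot x_\emptyset=0,\qquad \dot x_{\sigma0}=x_\sigma,\qquad \dot x_{\sigma1}=u\,x_\sigma\qquad(|\sigma|<\ell).$$

The initial state $x^\circ$ has $x^\circ_\emptyset=1$ and all other coordinates zero. This is a system (1) of the form $\dot x=(A+uB)x$. Its coordinates are Chen's iterated integrals [9], and the coordinate of the word $0$ is the time.

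Given $k\ge1$, we associate with a control $u$ the function $y$ defined by

$$y^{(k)}=u,\qquad J^{k-1}y(0)=0. \tag{2}$$

For a polynomial $Q(t,y_0,\dots,y_{k-1})$ and any $y$ of class $C^{k-1}$, put $Q[y](t)=Q(t,J^{k-1}y(t))$. Let $V_m$ be the linear span of the functions $(T,u)\mapsto x_\sigma(T)$ with $|\sigma|\le m$.

**Lemma 2.3** *One has $V_mV_{m'}\subset V_{m+m'}$. If $\deg Q\le m$ and $y$ is given by (2), then $Q[y](T)$ and $\int_0^TQ[y]\,dt$ belong to $V_{km+1}$.*

**Proof.** Put $u_0=1$ and $u_1=u$. Integration against $u_i\,dt$ maps $V_m$ into $V_{m+1}$. The first assertion therefore follows by induction from

$$(x_{\sigma i}x_{\tau j})'=u_ix_\sigma x_{\tau j}+u_jx_{\sigma i}x_\tau .$$

The second follows because $t,y,\dots,y^{(k-1)}$ are coordinates with words of length at most $k$. $\square$

The next two lemmas store an arbitrary closed subset of the square in three real numbers.

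**Lemma 2.4** *There are $C_0\ge1$, $\gamma\in\mathbb R$ and integers $n_1\ge200$, $n_{j+1}\ge n_j^3/8$, such that the function*

$$S(s)=C_0(1+s^2)\big(\sin^2\pi s+\sin^2\pi(\sqrt2\,s-\gamma)\big)$$

*satisfies $S(n_j)\to0$, and $S(s)\ge1$ unless $|s-n_j|\le1/n_j$ for some $j\ge1$.*

**Proof.** We use the elementary bound $\|n\sqrt2\|\ge1/(4|n|)$ for integers $n\neq0$. By Dirichlet's theorem, choose integers $m_1\ge200$, $m_{j+1}\ge m_j^3$, and numbers $\epsilon_j\equiv m_j\sqrt2\pmod 1$ with $|\epsilon_j|\le1/m_j$. Put $\gamma=\sum_j\epsilon_j$, $n_0=0$ and $n_j=m_1+\dots+m_j$. Then $m_j\le n_j\le2m_j$ for $j\ge1$, and

$$\|n_j\sqrt2-\gamma\|\le 2/m_{j+1}\quad(j\ge0),\qquad \|\gamma\|\ge\frac1{4m_1}-\frac2{m_2}>0 .$$

Let $n$ be an integer different from all $n_j$, $j\ge0$. Take the least $j\ge0$ with $m_{j+1}\ge32|n|$. Then $|n-n_j|\le65|n|$ and $|n-n_j|\le m_{j+1}/16$. Hence

$$\|n\sqrt2-\gamma\|\ge\frac1{4|n-n_j|}-\frac2{m_{j+1}}\ge\frac1{8|n-n_j|}\ge\frac1{520|n|}.$$

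Now let $s\in\mathbb R$ and let $n$ be a nearest integer. Since $|\sin\pi x|\ge2\|x\|$,

$$\sin^2\pi s+\sin^2\pi(\sqrt2s-\gamma)\ge\max\{4(s-n)^2,\ \|n\sqrt2-\gamma\|^2\}.$$

Also $1+s^2\ge\max\{1,n^2/4\}$. For large $C_0$ we thus have $S(s)\ge1$ whenever $n\notin\{n_1,n_2,\dots\}$. If $n=n_j$, then $S(s)\ge n_j^2(s-n_j)^2$. Finally,

$$S(n_j)\le C_0(1+4m_j^2)(2\pi/m_{j+1})^2\to0.\qquad\square$$

Fix this function $S$. For $\beta\in\mathbb R^3$ and $z=(a,b)\in\mathbb R^2$ define

$$\theta(s,z)=S(s)+(a-\cos\beta_1s)^2+(b-\cos\beta_2s)^2-\cos\beta_3s,\qquad \Psi_z(s)=1+s^2\theta(s,z).$$

**Lemma 2.5** *For every nonempty closed $Z\subset[0,1]^2$ there is $\beta\in\mathbb R^3$ such that $\Psi_z\ge1$ on $\mathbb R$ for $z\in Z$, while $\Psi_z$ has a real zero for $z\in[0,1]^2\setminus Z$.*

**Proof.** We first show that for any sequence $\tau_j\in[-1,1]$ there is $\alpha\in[0,1]$ with

$$|\cos\alpha s-\tau_j|\le2/n_j\quad\text{whenever }|s-n_j|\le1/n_j. \tag{3}$$

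Put $\alpha_0=0$ and choose $\alpha_j\in[\alpha_{j-1},\alpha_{j-1}+2\pi/n_j]$ with $\cos\alpha_jn_j=\tau_j$. The limit $\alpha$ satisfies $0\le\alpha-\alpha_j\le4\pi/n_{j+1}$. In particular $\alpha\le1$. For $s$ as in (3),

$$|\alpha s-\alpha_jn_j|\le 1/n_j+4\pi n_j/n_{j+1}\le2/n_j,$$

which proves (3).

Let $z_j=(a_j,b_j)$ be a dense sequence in $[0,1]^2$. Choose $\beta_1,\beta_2,\beta_3$ by applying (3) to the sequences $a_j$, $b_j$ and $\frac12\operatorname{dist}(z_j,Z)^2-14/n_j$. For $z\in[0,1]^2$ and $|s-n_j|\le1/n_j$, replacing the three cosines by these numbers changes $\theta$ by at most $(6+6+2)/n_j$. Therefore

$$0\le\theta(s,z)-S(s)-|z-z_j|^2+\tfrac12\operatorname{dist}(z_j,Z)^2\le28/n_j. \tag{4}$$

Let $z\in Z$. Then (4) gives $\theta(s,z)\ge0$ for these $s$. For all other $s$ we have $\theta(s,z)\ge S(s)-1\ge0$.

Let $z\notin Z$. Along a subsequence with $z_j\to z$, (4) gives $\theta(n_j,z)\to-\frac12\operatorname{dist}(z,Z)^2<0$. So $\Psi_z$ takes negative values, whereas $\Psi_z(0)=1$. $\square$

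We record two algebraic facts, valid for all $\beta$ and $z$. First, with $\partial=d/ds$, the function $\Psi_z$ is annihilated by

$$L_\beta=\Big[\partial(\partial^2+4\pi^2)(\partial^2+8\pi^2)(\partial^2+\beta_3^2)\prod_{i=1}^2(\partial^2+\beta_i^2)(\partial^2+4\beta_i^2)\Big]^5 .$$

This operator is monic of order $r=75$, and its coefficients are polynomials in $\beta$. Second, since $\Psi_z(0)=1$, every Taylor coefficient of $1/\Psi_z$ at $0$ is a polynomial in $(\beta,z)$. We denote by $\Theta_z$ the Taylor polynomial of $1/\Psi_z$ at $0$ of order $r-1$, and we put $q=2r$.

## 3 An algebraic differential equation with prescribed bumps

The essential point of the following theorem is that its integers do not depend on $K$.

**Theorem 3.1** *There are positive integers $k,\nu,d_*$ with the following property. Let $K$ be closed, with $\{0,1\}\subset K\subset[0,1]$. Then there are real polynomials $Q\ge0$ and $G$ in $(t,y_0,\dots,y_{k-1})$, of degree at most $d_*$ and vanishing for $y_0=0$, and for each gap $I$ there is a function $y_I\in C^\infty(\mathbb R)$, such that:*

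(i) *$y_I$ is positive and real analytic on $I$ and vanishes outside $I$, and $G[y_I]>0$ a.e. on $I$.*

(ii) *For every polynomial $p$ with $\deg p<q$ one has $Q[e^py_I]=0$ and $G[e^py_I]=e^{\nu p}G[y_I]$.*

(iii) *Let $0<T\le1$, and let $y\in C^{k-1}[0,T]$ satisfy $y(0)=y(T)=0$ and $Q[y]\equiv0$. If $G[y](t_0)>0$, then $t_0$ belongs to a gap $I\subset(0,T)$, and $y=e^py_I$ on $I$ for some polynomial $p$ with $\deg p<q$.*

**Proof.** We first work with the function $w=-(\log |y|)^{(q)}$. In Steps 1–5 the parameter $\beta\in\mathbb R^3$ is arbitrary, and all integers chosen are independent of it. The set $K$ enters only in Step 6.

*Step 1 (signals).* For $z=(a,b)\in\mathbb R^2$ put

$$s=s_z(t)=\frac1{a-t}+\frac1{b-t}.$$

Then $\dot s>0$ on $\mathbb R\setminus\{a,b\}$. If $a\ne b$, then $s$ maps the open interval between $a$ and $b$ onto $\mathbb R$, and it vanishes only at the midpoint $(a+b)/2$.

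A *signal with label $z$* is a function

$$v(t)=\frac{d^q}{dt^q}(s^2)+\frac{1/\Phi(s)-\Theta_z(s)}{s^r},\qquad s=s_z(t), \tag{5}$$

where $\Phi\not\equiv0$ is a real solution of $L_\beta\Phi=0$. The label is regarded as part of the signal. A signal is meromorphic on $\mathbb C\setminus\{a,b\}$. It is also meromorphic at $\infty$, since $s_z$ is holomorphic there. A real point $t\notin\{a,b\}$ which is not a pole is called *regular*. We write $v_z$ for the signal with $\Phi=\Psi_z$. Signals have the following properties.

(S1) Every pole in $\mathbb R\setminus\{a,b\}$ has order at most $q-1$. Indeed, the zeros of $\Phi$ have order at most $r-1$.

(S2) If $a\neq b$, the midpoint is regular if and only if $v=v_z$. Indeed, regularity means $1/\Phi-1/\Psi_z=O(s^r)$. This says that $\Phi$ and $\Psi_z$ have the same Cauchy data at $0$.

(S3) If $a\ne b$, then $v_z$ has a pole between $a$ and $b$ if and only if $\Psi_z$ has a real zero.

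*Step 2 (two equations for the signals).* For a $C^r$ function $v$ on an interval avoiding $a$ and $b$, put

$$W=\Theta_z(s)+s^r\Big(v-\frac{d^q}{dt^q}(s^2)\Big),\qquad \omega=(a-t)(b-t)\big((a-t)^2+(b-t)^2\big).$$

Let $L_\beta$ act through $\partial=\dot s^{-1}d/dt$. Then $W^{r+1}L_\beta(1/W)$ is a polynomial in $\beta$ and $J^rv$ with coefficients in $\mathbb R[t,z,1/\omega]$. It is affine in $v^{(r)}$, with coefficient $-W^{r-1}(s/\dot s)^r$. Multiply it by a large power of $\omega$, and write $\eta_i$ for $v^{(i)}$. We obtain a polynomial

$$E(t,z,\beta,\eta_0,\dots,\eta_r)=E_1(t,z,\beta,\eta_0)\,\eta_r+E_0(t,z,\beta,\eta_0,\dots,\eta_{r-1})$$

in which $E_1$ is divisible by $\omega$. By construction:

(E1) At a real point, $E_1\ne0$ if and only if $t\notin\{a,b,(a+b)/2\}$ and $W\neq0$.

(E2) A signal has $W=1/\Phi(s)$ and satisfies $E=0$. Along it, $E_1\ne0$ at every regular point other than the midpoint.

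(E3) Suppose a $C^r$ function satisfies $E=0$ on an interval which avoids $a,b$ and on which $W\ne0$. Then $1/W=\Phi(s)$ with $L_\beta\Phi=0$, so the function coincides there with a signal with label $z$. The interval is allowed to contain the midpoint.

Consider the Noetherian domain

$$\mathcal R=\mathbb R[t,z,\beta,\eta_0,\dots,\eta_{r-1},1/E_1].$$

Give it the derivation $\mathfrak d$ with $\mathfrak dt=1$, $\mathfrak dz=0$, $\mathfrak d\beta=0$, $\mathfrak d\eta_i=\eta_{i+1}$ for $i<r-1$, and $\mathfrak d\eta_{r-1}=-E_0/E_1$. At a regular point other than the midpoint, every signal satisfies

$$v^{(i)}(t)=(\mathfrak d^i\eta_0)(t,z,\beta,J^{r-1}v(t)),\qquad i\ge0. \tag{6}$$

The transcendence degree of $\mathcal R$ over $\mathbb R$ is $\rho=r+6$. So $\eta_0,\mathfrak d\eta_0,\dots,\mathfrak d^\rho\eta_0$ are algebraically dependent. We obtain a real polynomial $P$, of degree $d\ge1$ and independent of $t,z,\beta$, such that

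$$P(J^\rho v)=0\quad\text{for every signal }v. \tag{7}$$

*Step 3 (a linear system for the label).* The label must be eliminated, because it will differ from gap to gap. For this purpose we add to the signal the term $z\cdot c=ac_1+bc_2$, where $c=(c_1,c_2)$ is a pair of known entire functions, real on $\mathbb R$.

For any sufficiently smooth $w$, define two polynomials in $\zeta=(\zeta_1,\zeta_2)$ by

$$e_1(t,\zeta)=E\big(t,\zeta,\beta,J^r(w-\zeta\cdot c)(t)\big),\qquad e_2(t,\zeta)=P\big(J^\rho(w-\zeta\cdot c)(t)\big).$$

Let $d'$ be the total degree of $E$, let $D=d+d'$, and let $\Pi$ be the space of real polynomials in $\zeta$ of degree at most $D$. Let $H_N(t)$ be the matrix whose rows are the coefficient vectors of the following elements of $\Pi$:

$$\zeta^\mu\,\partial_t^je_1(t,\zeta)\quad(|\mu|\le d),\qquad \zeta^\mu\,\partial_t^je_2(t,\zeta)\quad(|\mu|\le d'),\qquad 0\le j\le N .$$

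Its entries are polynomials in $t$, $\beta$, $J^{N+\rho}c(t)$ and $J^{N+\rho}w(t)$. A column vector $\Lambda=(\Lambda_\mu)_{|\mu|\le D}$ is regarded as a linear functional on $\Pi$. Evaluation at $z$ is the vector $\Lambda^z=(z^\mu)$.

Let $v$ be a signal with label $z$ and take $w=v+z\cdot c$. Put

$$\mathcal K(v,c)=\{\Lambda:\ H_0(t)\Lambda=0\text{ identically in }t\}.$$

By (E2) and (7), $\Lambda^z\in\mathcal K(v,c)$.

*Claim.* Let $\mathcal C$ be a finite-dimensional space of real entire functions which is closed under differentiation. There is an integer $N=N(\mathcal C)$ such that, for all $\beta$, all $c\in\mathcal C^2$, every signal $v$ and every regular point $t_1$,

$$\ker H_N(t_1)=\mathcal K(v,c). \tag{8}$$

To prove this, note that $\mathcal C$ is translation invariant. Hence all derivatives of $c$ at $t_1$ are fixed linear forms in the coordinate vector $\kappa$ of $c(t_1+\cdot)\in\mathcal C^2$.

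Suppose first that $t_1$ is not the midpoint. By (6), the entries of the vectors $H_0^{(j)}(t_1)\Lambda$, $j\ge0$, are values of fixed elements of the Noetherian ring $\mathcal R[\kappa,\Lambda]$. The ideal generated by all these elements is generated by those with $j\le N$, for some $N$.

Suppose next that $t_1$ is the midpoint. Then $v=v_z$ by (S2). By (5), each derivative of $v_z$ at the midpoint is a fixed polynomial in $\beta$, $z$ and $1/(b-a)$. So the same argument applies in the ring $\mathbb R[\beta,z,1/(b-a),\kappa,\Lambda]$.

Take the larger of the two integers. Then $H_N(t_1)\Lambda=0$ forces all derivatives of $H_0(t)\Lambda$ to vanish at $t_1$. This function is meromorphic on the connected set $\mathbb C\setminus\{a,b\}$, so it vanishes identically. The reverse inclusion in (8) is clear.

*Step 4 (choice of $c$).* We show that there is an integer $d_0$ with the following property. For every $\beta$ and every countable family of signals, there is a pair $c$ of polynomials of degree at most $d_0$ such that

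$$\mathcal K(v,c)=\mathbb R\Lambda^z \tag{9}$$

for each signal $v$ of the family, $z$ being its label.

We first prove (9), for all signals, with the exponential sums

$$c_i^*(t)=\sum_{j=0}^\rho e^{\lambda_{ij}t}\qquad(i=1,2),$$

where the $2\rho+2$ real numbers $\lambda_{ij}$ are linearly independent over $\mathbb Q$.

Let $\mathcal M$ be the field of germs meromorphic at $\infty$. A nonzero polynomial over $\mathcal M$ in the functions $e^{\lambda_{ij}t}$ is a sum of real exponentials with distinct exponents and nonzero coefficients in $\mathcal M$. The largest exponent dominates as $t\to+\infty$, so these functions are algebraically independent over $\mathcal M$. Vandermonde matrices are invertible, so the same holds for the $2\rho+2$ components of $J^\rho c_1^*$ and $J^\rho c_2^*$.

Let $\Lambda\in\mathcal K(v,c^*)$ and put $\delta=\zeta-z$, so that $w-\zeta\cdot c^*=v-\delta\cdot c^*$. The function $t$ and all derivatives of $v$ belong to $\mathcal M$. By algebraic independence, the identities defining $\mathcal K(v,c^*)$ remain true when the jets of $c_1^*,c_2^*$ are replaced by arbitrary vectors $X,Y$. Thus, for all large real $t$ and all polynomials $\phi(\zeta)$ of the indicated degrees,

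$$\Lambda\big(\phi\,P(J^\rho v(t)-\delta_1X-\delta_2Y)\big)=0\qquad(\deg\phi\le d'), \tag{10}$$

$$\Lambda\big(\phi\,E(t,\zeta,\beta,J^rv(t)-\delta_1X-\delta_2Y)\big)=0\qquad(\deg\phi\le d). \tag{11}$$

Let $P_d$ be the leading homogeneous part of $P$, and choose $U$ with $P_d(U)\ne0$. In (10) put $X=\xi_1U$ and $Y=\xi_2U$, and take the part of degree $d$ in $\xi$. We get $\Lambda(\phi\,(\xi_1\delta_1+\xi_2\delta_2)^d)=0$ for all $\xi$. Hence

$$\Lambda(\delta^\mu)=0\qquad\text{for }d\le|\mu|\le D. \tag{12}$$

Now fix a large regular $t$. Differentiate (11) at $X=Y=0$ with respect to $X_r$ and to $Y_r$. This gives

$$\Lambda\big(\phi\,\delta_i\,E_1(t,\zeta,\beta,v(t))\big)=0\qquad(i=1,2,\ \deg\phi\le d).$$

By (E2), the factor $E_1(t,\zeta,\beta,v(t))$ is a nonzero constant plus terms of positive degree in $\delta$. Starting from (12), downward induction on $|\mu|$ gives $\Lambda(\delta^\mu)=0$ for $1\le|\mu|\le D$. So $\Lambda$ is a multiple of $\Lambda^z$, and (9) holds for $c^*$.

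Let $N_0$ be given by the Claim for the span of the functions $e^{\lambda_{ij}t}$, and put $d_0=N_0+\rho$. Fix a signal $v$ and a regular point $t_1$. The matrix $H_{N_0}(t_1)$ formed with $w=v+z\cdot c$ depends polynomially on $J^{d_0}c(t_1)$. By (8) it has rank $\dim\Pi-1$ for $c=c^*$. It therefore has the same rank when $c$ is the Taylor polynomial of $c^*$ at $t_1$ of order $d_0$.

So some minor of size $\dim\Pi-1$ is a nonzero polynomial function on the space of pairs $c$ of polynomials of degree at most $d_0$. Outside its zero set (9) holds, because

$$\Lambda^z\in\mathcal K(v,c)\subset\ker H_{N_0}(t_1).$$

Countably many such zero sets have a union of measure zero. This proves the assertion of Step 4.

*Step 5 (equations without the label, and unique continuation).* From now on $c$ is a pair of polynomials of degree at most $d_0$, and $N$ is given by the Claim for this space of polynomials.

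Let $\widehat\Lambda$ be the column with index $\mu=0$ of the adjugate of $H_N^{\top}H_N$, and put $\Delta=\widehat\Lambda_0$. Then $\Delta$ is the Gram determinant of the columns of $H_N$ with $\mu\ne0$. So $\Delta\neq0$ exactly when those columns are independent. In particular,

$$\ker H_N=\mathbb R\Lambda^z\quad\Longrightarrow\quad\Delta\ne0\ \text{ and }\ \widehat\Lambda=\Delta\Lambda^z. \tag{13}$$

Let $\widehat Q$ be the sum of the squares of the left sides of the scalar equations

$$H_{N+1}\widehat\Lambda=0,\qquad \Delta^{|\mu|-1}\widehat\Lambda_\mu-\widehat\Lambda_{(1,0)}^{\mu_1}\widehat\Lambda_{(0,1)}^{\mu_2}=0\quad(1\le|\mu|\le D). \tag{14}$$

Put $\hat z=(\widehat\Lambda_{(1,0)},\widehat\Lambda_{(0,1)})/\Delta$ and

$$\widehat G=\big(\Delta^{d'}E_1(t,\hat z,\beta,w-\hat z\cdot c)\big)^2 .$$

Since $\deg E_1<d'$, the denominators cancel and $\widehat G$ is divisible by $\Delta$. Thus $\widehat Q$ and $\widehat G$ are fixed nonnegative polynomials in $t$, $\beta$, the coefficients of $c$, and $J^{N+\rho+1}w$. They have two properties.

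(A) If a signal $v$ with label $z$ satisfies (9), then $w=v+z\cdot c$ has $\widehat Q=0$ at all regular points, and $\widehat G>0$ at all regular points other than the midpoint.

(B) Let $w\in C^{N+\rho+1}$ satisfy $\widehat Q=0$ on an open interval $\Omega$, and let $\widehat G>0$ at $t_0\in\Omega$. Then there is a signal $v$ with label $z=(a,b)$ such that $t_0\notin\{a,b\}$ and $w=v+z\cdot c$ on the whole component $\Omega'$ of $\Omega\setminus\{a,b\}$ containing $t_0$. In particular, $v$ has no pole in $\Omega'$.

Property (A) follows from (8), (13) and (E2).

To prove (B), consider any subinterval of $\Omega$ on which $\Delta\ne0$. By (14), the $C^1$ vector $\widehat\Lambda/\Delta$ equals $\Lambda^{\hat z(t)}$ and spans $\ker H_N(t)$. Differentiate the identity $H_N\widehat\Lambda/\Delta=0$. Every row of the derivative $H_N'$ is a row of $H_{N+1}$, so (14) gives

$$H_N(\widehat\Lambda/\Delta)'=0 .$$

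The entry of $(\widehat\Lambda/\Delta)'$ with index $0$ vanishes, and the other columns of $H_N$ are independent. Hence $(\widehat\Lambda/\Delta)'=0$. We have shown that

$$\hat z\text{ is constant and }e_1(t,\hat z)=0\text{ on every interval on which }\Delta\ne0. \tag{15}$$

At $t_0$ we have $\Delta\ne0$ and $E_1\ne0$. Put $z=\hat z(t_0)$. By (15), (E1) and (E3), the function $w-z\cdot c$ coincides near $t_0$ with a signal $v$ with label $z$. Since $\ker H_N(t_0)=\mathbb R\Lambda^z$, (8) shows that $v$ satisfies (9).

Take the largest open interval in $\Omega'$ around $t_0$ on which $w=v+z\cdot c$. Suppose that one of its endpoints $t_1$ lies in $\Omega'$. Then $v$ is bounded on one side of $t_1$, so $t_1$ is regular. The jets of $w$ and $v+z\cdot c$ of order $N+\rho$ agree at $t_1$. By (8), (9) and (13), $\Delta(t_1)\ne0$.

By (15), the function $w-z\cdot c$ therefore satisfies $E=0$, with the same label $z$, on a full neighborhood of $t_1$. Its function $W$ satisfies $W\Phi(s)=1$ on one side of $t_1$, so $W(t_1)\ne0$. By (E3), $w-z\cdot c$ is a signal near $t_1$. By analyticity this signal is $v$. This contradicts maximality and proves (B).

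*Step 6 (return to $y$).* Put $k=q+N+\rho+2$ and substitute $w=-(\log|y|)^{(q)}$. The components of $J^{N+\rho+1}w$ become polynomials in $J^{k-1}y$ and $1/y$. Choose an odd $\nu$ so large that

$$Q=y^{\nu+1}\widehat Q,\qquad G=y^\nu\widehat G$$

are polynomials in $t$, $\beta$, the coefficients of $c$, and $J^{k-1}y$, and are divisible by $y$. Then $Q\ge0$. Let $d_*$ bound their total degrees. None of these choices involves $K$.

Now let $K$ be given, and put

$$Z=\{(a,b): a<b\text{ are the endpoints of a gap}\}\cup\{(t,t):0\le t\le1\}.$$

This set is closed, because only finitely many gaps are longer than a given positive number. Choose $\beta$ by Lemma 2.5. Then choose $c$ by Step 4 for the signals $v_z$ whose labels $z$ come from gaps.

Let $I$ be a gap with endpoints $a<b$, and put $z=(a,b)$. Since $\Psi_z\ge1$, the function

$$\chi(s)=\frac{1/\Psi_z(s)-\Theta_z(s)}{s^r}$$

is analytic and bounded on $\mathbb R$, and each of its derivatives has polynomial growth. Let $h_I$ be a $q$-fold primitive of $\chi(s_z(t))+z\cdot c(t)$ on $I$. It is bounded, and each of its derivatives is $O(\operatorname{dist}(t,\partial I)^{-j})$ for some $j$. Define

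$$y_I=\exp(-s_z^2-h_I)\ \text{ on }I,\qquad y_I=0\ \text{ elsewhere}.$$

At both ends of $I$ we have $|s_z(t)|\operatorname{dist}(t,\partial I)\to1$. So all derivatives of $y_I$ tend to zero there, and $y_I\in C^\infty(\mathbb R)$. For $\deg p<q$,

$$-\big(\log(e^py_I)\big)^{(q)}=v_z+z\cdot c\quad\text{on }I. \tag{16}$$

The right side does not depend on $p$. Assertions (i) and (ii) now follow from (A).

Let $y$ and $t_0$ be as in (iii). Since $\nu$ is odd and $\widehat G\ge0$, we have $y(t_0)>0$. Let $\Omega\subset(0,T)$ be the component of $\{y>0\}$ containing $t_0$. Apply (B) to $w=-(\log y)^{(q)}$, obtaining $v$, $z=(a,b)$ and $\Omega'$.

Suppose that an endpoint $\tau$ of $\Omega'$ differs from $a$ and $b$. Then $\tau$ is an endpoint of $\Omega$, so $y(\tau)=0$. On the other hand, (S1) gives $w(t)=O(|t-\tau|^{1-q})$. Integrating $q$ times shows that $\log y$ is bounded near $\tau$ in $\Omega'$, a contradiction.

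Hence $a\ne b$, both points lie in $[0,T]$, and $\Omega'$ is the interval between them. The signal $v$ has no pole there. By (S2) and (S3), $v=v_z$ and $\Psi_z$ has no real zero. By Lemma 2.5, $z\in Z$, so $\Omega'$ is a gap $I$. Finally, (16) shows that $\log y-\log y_I$ is a polynomial of degree less than $q$ on $I$. This proves (iii). $\square$

**Remark 3.2** The equation $Q[y]=0$ may have many other solutions, for instance solutions along which $\Delta\equiv0$. We do not need to classify them, because by (iii) they earn no positive reward $G$.

## 4 Optimal end-times and switching sets

We now state the main result. All processes are processes of $(\Sigma_\ell)$ starting at $x^\circ$.

**Theorem 4.1** *There is an integer $\ell_0$ such that the following holds for every $\ell\ge\ell_0$ and every closed nowhere dense set $K$ with $\{0,1\}\subset K\subset[0,1]$.*

(i) *There are linear functionals $\varphi,\psi$ on the state space such that the end-times of the Pareto solutions of*

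$$(\mathrm P_K)\qquad\text{Minimize }\big(T,\psi(x(T))\big)\quad\text{subject to }0<T\le1,\ \ \varphi(x(T))=0$$

*form exactly the set $K\setminus\{0\}$. The control of every Pareto solution is of type $K$.*

(ii) *There is a state $\bar x$ which is reached by exactly one process $(T,\bar u)$, among processes of all durations. This process has $T=1$, and $\bar u$ is of type $K$.*

(iii) *There is a linear functional of $x(T)$ whose minimum over all processes is attained at $(1,\bar u)$ and nowhere else.*

**Proof.** Take $k,\nu,d_*$ and $Q,G,y_I$ from Theorem 3.1. For a process $(T,u)$, with $y$ given by (2), put

$$\varphi=y(T)^2+\int_0^TQ[y]\,dt,\qquad M_i=\int_0^Tt^i\,G[y]\,dt\quad(0\le i<q),\qquad\psi=-M_0 .$$

By Lemma 2.3, these quantities and $T$ belong to $V_{\ell_1}$ for an integer $\ell_1$ independent of $K$. Put $\ell_0=2\ell_1$. For $\ell\ge\ell_0$ they are linear functionals of $x(T)$.

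Call a process *feasible* if it satisfies the constraints of $(\mathrm P_K)$. Since $Q\ge0$, this means that $T\le1$, $y(T)=0$ and $Q[y]\equiv0$.

*Step 1 (one gap).* For a gap $I$ let

$$\mathcal Y_I=\{y=e^py_I:\ \deg p<q,\ |y^{(k)}|\le1\}.$$

This set contains the small positive multiples of $y_I$. Its elements correspond to feasible processes on $[0,1]$ with $M_0>0$.

The map $M=(M_0,\dots,M_{q-1})$ is injective on $\mathcal Y_I$. Indeed, if $M(e^py_I)=M(e^{\tilde p}y_I)$, then

$$\int_I(p-\tilde p)(e^{\nu p}-e^{\nu\tilde p})\,G[y_I]\,dt=0 .$$

The integrand is nonnegative and $G[y_I]>0$ a.e. on $I$, so $p=\tilde p$.

The feasible functions $y$ on $[0,1]$ which vanish outside $I$ form a compact subset of $C^{k-1}[0,1]$, by the Arzelà–Ascoli theorem. The continuous map $M$ attains a lexicographic maximum on this set. A maximizer has $M_0>0$, so by Theorem 3.1(iii) it belongs to $\mathcal Y_I$. Hence $M$ has a unique lexicographic maximizer $\bar y_I$ in $\mathcal Y_I$. Put $\mu_I=M_0(\bar y_I)>0$.

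If $y\in\mathcal Y_I$ and $M_0(y)=\mu_I$, then

$$\max_I|y^{(k)}|=1. \tag{17}$$

Otherwise a multiple $\lambda y$ with $\lambda>1$ would lie in $\mathcal Y_I$ and would have $M_0=\lambda^\nu\mu_I>\mu_I$.

*Step 2 (the best reward for a given end-time).* For $0<T\le1$ put

$$R(T)=\sum_{I\subset(0,T)}\mu_I .$$

The sum is finite, because $G[y]$ is uniformly bounded over all controls on $[0,1]$.

The series $\sum_{I\subset(0,T)}\bar y_I^{(k)}$ converges in $L^1$ to a control, since the gaps are disjoint. The associated function is $\sum_{I\subset(0,T)}\bar y_I$, with convergence in $C^{k-1}$. At each time its jet of order $k-1$ is either zero or the jet of a single summand. So it defines a feasible process on $[0,T]$ with $M_0=R(T)$. For $T=1$, denote this control by $\bar u$ and this function by $\bar y$.

Now let $(T,u)$ be any feasible process. Call a gap *active* if $G[y]>0$ somewhere in it. By Theorem 3.1(iii), an active gap $I$ lies in $(0,T)$, and $y$ agrees on $I$ with an element $y^I\in\mathcal Y_I$. Outside the active gaps, $G[y]\le0$. Therefore

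$$M_0\le\sum_{I\text{ active}}M_0(y^I)\le R(T). \tag{18}$$

If $M_0=R(T)$, then every gap $I\subset(0,T)$ is active and $M_0(y^I)=\mu_I$.

*Step 3 (the switching set).* Let $T\in K\setminus\{0\}$, and let $(T,u)$ be feasible with $M_0=R(T)$. We show that $u$ is of type $K$.

On each gap in $(0,T)$ the control is analytic and tends to zero, with all its derivatives, at both ends. By (17), its absolute value reaches $1$ on the gap. In particular $\operatorname{Sw}(u)\subset K$.

Let $\tau\in K\cap(0,T)$. Since $K$ is nowhere dense, every open interval around $\tau$ contains an endpoint of such a gap. An analytic function agreeing a.e. with $u$ on that interval would be flat at the endpoint, and so would vanish. Then $u$ would vanish on the whole gap, contrary to (17). Thus $\tau\in\operatorname{Sw}(u)$.

If $\tau$ is an accumulation point of $K$, every interval around $\tau$ contains two points of $K$, and hence a whole gap. The essential oscillation of $u$ on that interval is then at least $1$. This proves condition (b) of Definition 2.1.

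*Step 4 (proof of (i)).* The function $R$ is nondecreasing. By Step 2, a feasible process is a Pareto solution if and only if

$$M_0=R(T)\qquad\text{and}\qquad R(T')<R(T)\ \text{ for all }0<T'<T .$$

If $T$ lies in a gap, then $R$ is constant near $T$ and the second condition fails. If $T\in K\setminus\{0\}$ and $0<T'<T$, then $(T',T)$ meets a gap. This gap is contained in $(0,T)$ but not in $(0,T')$, so $R(T')<R(T)$. Since the value $R(T)$ is attained, the Pareto optimal end-times form $K\setminus\{0\}$. Step 3 gives the assertion on the controls.

*Step 5 (proof of (ii) and (iii)).* Let $\bar x$ be the final state of $(1,\bar u)$. By Step 3, $\bar u$ is of type $K$. Suppose that a process $(T,u)$ satisfies

$$x_\sigma(T)=\bar x_\sigma\qquad\text{for }|\sigma|\le\ell_1. \tag{19}$$

Then $T=1$, $\varphi=0$ and $M(y)=M(\bar y)$. Equality holds in (18), so all gaps are active. Hence $y$ vanishes at all endpoints of gaps. These points are dense in $K$, so $y=0$ and $G[y]=0$ on $K$. Consequently

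$$\sum_IM_i(y^I)=\sum_IM_i(\bar y_I)\qquad(0\le i<q), \tag{20}$$

and these series converge absolutely.

Assume that $M_j(y^I)=M_j(\bar y_I)$ for all gaps $I$ and all $j<i$. Lexicographic maximality gives $M_i(y^I)\le M_i(\bar y_I)$ for all $I$, and (20) forces equality. By induction, $M(y^I)=M(\bar y_I)$ for every gap. By injectivity, $y^I=\bar y_I$. Thus $y=\bar y$ and $u=\bar u$, which proves (ii).

Only (19) was used in this argument. So the function

$$\sum_{|\sigma|\le\ell_1}\big(x_\sigma(T)-\bar x_\sigma\big)^2$$

has $(1,\bar u)$ as its only minimizer. By Lemma 2.3 it belongs to $V_{2\ell_1}$, and is therefore a linear functional of $x(T)$. This proves (iii). $\square$

With the terminal constraint $x(T)=\bar x$, the process $(1,\bar u)$ is the only solution of (P) for every objective and every irreflexive preference. This covers the time-optimal, Pareto and lexicographic problems. Together with Sussmann's theorem, we obtain an exact description of the switching sets that end points can force.

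**Corollary 4.2** *For a set $\Gamma\subset(0,1)$ the following are equivalent.*

(a) *$\Gamma$ is relatively closed and nowhere dense.*

(b) *$\Gamma=\operatorname{Sw}(u)$, where $u$ is defined on $[0,1]$ and is the only control joining two given points for some real analytic system (1).*

(c) *Statement (b) holds with the system $(\Sigma_{\ell_0})$ and the initial point $x^\circ$.*

**Proof.** Theorem 4.1(ii), applied to $K=\Gamma\cup\{0,1\}$, shows that (a) implies (c). Clearly (c) implies (b). Under (b), Theorem 2.2 and uniqueness show that $u$ is analytic on an open dense set. Since a switching set is relatively closed by definition, (a) follows. $\square$

The second corollary concerns sub-Finsler geometry with the maximum norm, studied for several distributions of low step in [3]. Let $\mathbb G_\ell$ be the free Carnot group of rank two and step $\ell$, with left-invariant generators $X_0,X_1$. Give the horizontal vector $u_0X_0+u_1X_1$ the norm $\max\{|u_0|,|u_1|\}$.

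**Corollary 4.3** *Let $\ell$ and $K$ be as in Theorem 4.1. There is a point of $\mathbb G_\ell$, at distance $1$ from the identity, which is joined to the identity by exactly one shortest path parametrized by arc length. The velocity of this path is $X_0+\bar uX_1$, where $\bar u$ is of type $K$.*

**Proof.** The path from the identity with controls $(1,\bar u)$ has unit speed and length $1$. The endpoint of a horizontal path from the identity determines the iterated integrals of its controls up to order $\ell$; see [9]. Suppose a unit speed path of length $T\le1$, with controls $(u_0,u_1)$, has the same endpoint. Then $\int_0^Tu_0\,dt=1$, so $T=1$ and $u_0=1$ a.e. Hence $u_1$ steers $(\Sigma_\ell)$ to $\bar x$, and $u_1=\bar u$ by Theorem 4.1(ii). $\square$

We finish with the example which answers the questions of the introduction.

**Example 4.4** Fix $0<\varepsilon<1$. Start with $[0,1]$, and at stage $j\ge1$ remove an open interval of length $\varepsilon4^{-j}$ from the middle of each of the $2^{j-1}$ remaining intervals. The resulting set $K$ is perfect and nowhere dense, and it has measure $1-\varepsilon/2$.

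Consider the time-optimal problem for $(\Sigma_{\ell_0})$ from $x^\circ$ to the state $\bar x$ of Theorem 4.1. Its only solution $\bar u$ is essentially discontinuous at every point of $K\cap(0,1)$. The switching set is therefore uncountable and has measure $1-\varepsilon/2$. This remains true if switchings are defined by failure of smoothness or of continuity instead of analyticity. By Lebesgue's criterion, no representative of $\bar u$ is Riemann integrable.

For the same set $K$, the Pareto optimal end-times of $(\mathrm P_K)$ have positive measure and contain no interval, although the dynamics are bilinear and the objectives and end constraints are linear.

There is no conflict with [1] or [6]. The system is not generic, and $|\bar u|<1$ a.e., because $\bar u$ vanishes on $K$ and is analytic and nonconstant on each gap. Finally, every feasible process of $(\mathrm P_K)$ minimizes $\varphi(x(T))$ among all processes. It therefore satisfies the maximum principle for $(\mathrm P_K)$ with zero cost multiplier, so these first order conditions cannot detect the set $K$. $\square$
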